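# A Short Proof for Page-based Ad Allocation via the Rearrangement Inequality

Claude

*Autonomous unpublished manuscript*

In page-based ad allocation, web pages arrive online, all slots of a page are filled at once, and each advertiser counts only her best impressions, up to a capacity. Korula, Mirrokni and Yan proposed the algorithm PD-Exp for this problem. Their main theorem gives it a competitive ratio of $1-\frac1e-o(1)$ when capacities are large relative to the number of slots an advertiser can win on one page, and of $\frac12$ when all capacities are one. We obtain these ratios, with the same constants, from one application of the rearrangement inequality. The proof needs no linear or convex program, no integration over weight levels, and no rounding.

The hypotheses depend on the benchmark. Against offline solutions that respect the capacities, we prove the theorem with no structural assumption on the pages. If the offline solution may exceed capacities, we show that the theorem is false under the weak form of cross-monotonicity stated with it. For this benchmark we prove it for downward-closed constraints under a group form of cross-monotonicity, which the standard form implies. We also prove it for arbitrary pages when the algorithm rounds negative discounted values up to zero.

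## 1. INTRODUCTION

A publisher of display ads signs contracts for large numbers of impressions, and then decides what to show as users arrive. The decisions within a page are linked. Two competitors may refuse to appear together, a campaign may need several slots at once, and one ad may draw attention away from another. It is therefore natural to treat the whole page as the unit of allocation.

Korula, Mirrokni and Yan [Korula et al. n.d.], whom we abbreviate KMY, formalized this problem and gave a simple algorithm for it. In this paper we give an analysis that is about as short as the description of the algorithm.

### 1.1. Problems and Results

We work in the dependent-value model of KMY. Each page has a family of feasible allocations, and each allocation gives every advertiser some slots and a nonnegative value. Advertiser $a$ counts her best $n_a$ slots and can receive at most $d_a\le n_a$ slots per page. Her *capacity ratio* is $r_a=n_a/d_a$.

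The main theorem of KMY (their Theorem 4.1) compares PD-Exp with the offline optimum. It assumes that removing an advertiser from an allocation preserves feasibility and does not lower the total value of the others. The ratio in their analysis is an explicit constant $\rho^*$. It is $1-\frac1e-o(1)$ as $\min_a r_a\to\infty$, and it is $\frac12$ for unit capacities.

When values are dependent, it matters whether the offline solution may give an advertiser more slots than she counts. Our Theorem 3.1 covers both benchmarks, and proves the ratio $\rho^*$ in each of the following settings.

- **The offline solution respects capacities.** The guarantee holds for PD-Exp, and neither of KMY's two assumptions is needed.
- **The offline solution is unrestricted.** The guarantee holds for PD-Exp if removing any *set* of advertisers preserves feasibility and does not lower the total value of the others. This covers independent values and the instances in KMY's reduction from submodular welfare maximization.
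- **The offline solution and the pages are unrestricted.** The guarantee holds for PD-Exp$^+$, which differs from PD-Exp only by taking positive parts.

One combination remains: the unmodified algorithm, an unrestricted offline solution, and KMY's assumption for one advertiser at a time. Under this reading their theorem is false, and Appendix A gives instances on which the ratio tends to zero.

### 1.2. Algorithm and Technique

Write $C_a$ for the set of slots that allocation $C$ gives to advertiser $a$, and $v_p(C,a)$ for her value from it on page $p$. PD-Exp keeps a discount $\beta_a$ for each advertiser, initially zero. On page $p$ it does the following:

1. Serve a feasible allocation $C$ that maximizes $\sum_a \big(v_p(C,a)-|C_a|\beta_a\big)$.
2. Recompute each $\beta_a$ according to Definition 2.1.

PD-Exp$^+$ maximizes $\sum_a\big(v_p(C,a)-|C_a|\beta_a\big)^+$ instead, where $x^+=\max\{x,0\}$.

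For the analysis, we subtract $n_a\beta_a$ from a multiple of the value held by $a$. The resulting potential is a combination of her sorted weights with *decreasing* positive coefficients. It is therefore a maximum over all ways of listing her weights, and any one list bounds it from below. Listing the new slots first shows at once that the potential grows by at least her discounted value. We never have to determine where the new weights rank, whether they are kept, or which old weights they displace.

### 1.3. Related Work

Free disposal and exponentially weighted discounts are due to [Feldman et al. 2009], who allocate one slot at a time. The idea that the extreme case occurs when new weights rank first appears in their analysis and in that of KMY. The key lemma of KMY (their Lemma 2.2) assumes that all new weights are at least the discount, and has three steps. It shows that the new weights are kept, computes the extreme case, and reduces to that case by repeatedly lowering old weights. The lemma is then used in a primal-dual argument. Our Lemma 2.2 drops the assumption and replaces the three steps by one chain of inequalities.

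Later treatments use continuous methods. The published successor of KMY [Devanur et al. 2016] gives a primal-dual analysis that tracks a level function for each advertiser. The existence of a $(1-\frac1e-o(1))$-competitive algorithm under arbitrary page constraints is known from that work. The approach of [Feng and Niazadeh 2022], presented in the tutorial [Niazadeh and Udwani 2026], solves a regularized convex program at each arrival, with a state indexed by price levels. It derives a dual certificate from the Lagrange multipliers.

Closest to our proof in spirit is [Patton 2025], which runs continuous greedy on an auxiliary objective and applies Fenchel duality. For one advertiser with capacity normalized to one and sorted weight profile $w(s)$, that objective equals $\int_0^1\frac{e-e^s}{e-1}w(s)\,ds$. Our potential is its discrete counterpart, and our identity (4) corresponds to Patton's balance condition. This framework and the convex programming one cover more problems than ours. However, they analyze fractional algorithms, so indivisible pages require a further step.

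Bounding the optimum by discounted values plus $\sum_a n_a\beta_a$ is the usual weak duality argument. A version without a linear program, together with potentials for exponential thresholds, appears in [Spaeh et al. 2023]. Our contribution is to use the potential as a maximum over lists, which handles a whole page in one step and at finite capacities.

## 2. THE EXPONENTIALLY-WEIGHTED AVERAGE AND ITS POTENTIAL

In this section we consider one advertiser and drop the subscript $a$. Thus $1\le d\le n$ are integers and $r=n/d$. Put
$$
\alpha=\Big(1+\frac dn\Big)^{1/d},\qquad e_r=\alpha^n=\Big(1+\frac1r\Big)^r,\qquad
\rho=\min\Big\{1-\alpha^{d-1-n},\ \frac{\alpha^{1-d}-\alpha^{-n}}{n(\alpha-1)}\Big\}.
$$
Bernoulli's inequality gives
$$
\alpha^t\le 1+\frac tn\qquad\text{for }0\le t\le d. \tag{1}
$$
Since $\alpha^{d-1}\ge1$ and $n(\alpha-1)\le1$, both terms in the minimum are at least $\alpha^{1-d}-\alpha^{-n}>0$. Hence, whatever the value of $d$,
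$$
\rho\ \ge\ \frac r{r+1}-\frac1{e_r}\ \longrightarrow\ 1-\frac1e\qquad\text{as }r\to\infty. \tag{2}
$$
For $n=d=1$ we have $\alpha=2$ and $\rho=\frac12$.

*Definition 2.1 (Value, Discount and Potential).* Start the advertiser with $n$ dummy slots of weight zero. At any time, let $w_1\ge\dots\ge w_n$ be her $n$ largest weights. Her value, discount and potential are
$$
V=\sum_{i=1}^n w_i,\qquad
\beta=\frac1{\rho n}\sum_{i=1}^n\alpha^{i-1-n}w_i,\qquad
\Phi=\sum_{i=1}^n c_iw_i, \tag{3}
$$
where $c_i=(1-\alpha^{i-1-n})/\rho$ for every integer $i\ge1$.

The quantities $\rho$ and $\beta$ are exactly those of KMY, whose parameter $\hat n$ equals $\rho n e_r/(e_r-1)$. By construction,
$$
\Phi+n\beta=V/\rho. \tag{4}
$$
The sequence $c_i$ is decreasing. It is at least $1$ for $i\le d$, because $\rho\le1-\alpha^{d-1-n}$. It is positive for $i\le n$ and nonpositive for $i>n$. New slots cannot lower any $w_i$, so $\beta$ and $\Phi$ never decrease.

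LEMMA 2.2. *Suppose an advertiser with discount $\beta$ receives $t\le d$ new slots, with nonnegative weights of total $v$. Then her potential grows by at least $(v-t\beta)^+$.*

PROOF. Let $u_1,\dots,u_t$ be the new weights, and let $w_i$ and $\Phi$ refer to the moment before they arrive. Since $c_1\ge\dots\ge c_n>0$, the rearrangement inequality shows that $\Phi_{new}$ is the maximum of $\sum_{i=1}^n c_iy_i$ over all lists $y_1,\dots,y_n$ of the weights of $n$ of her slots. Take the list $u_1,\dots,u_t,w_1,\dots,w_{n-t}$. Then
$$
\begin{aligned}
\Phi_{new}&\ge\sum_{j=1}^t c_ju_j+\sum_{i=1}^{n-t}c_{i+t}w_i\\
&\ge v+\sum_{i=1}^{n}c_{i+t}w_i &&\text{as } c_j\ge1\text{ for }j\le d\text{, and }c_j\le0\text{ for }j>n,\\
&= v+\Phi-(\alpha^t-1)\,n\beta &&\text{as } c_i-c_{i+t}=(\alpha^t-1)\alpha^{i-1-n}/\rho,\\
&\ge \Phi+v-t\beta &&\text{by (1).}
\end{aligned}
$$
Together with $\Phi_{new}\ge\Phi$, this proves the lemma. $\square$

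## 3. THE DEPENDENT VALUE MODEL

### 3.1. Model

**Allocation.** The advertisers and the numbers $n_a,d_a$ are known in advance. Finitely many pages arrive in an arbitrary order. Page $p$ reveals a finite nonempty family $\mathcal C_p$ of allocations with $|C_a|\le d_a$. It also reveals values $v_p(C,a)\ge0$, which are zero when $C_a=\emptyset$. One allocation must be served before the next page arrives.

**Value.** Each slot in $C_a$ has weight $v_p(C,a)/|C_a|$. The value of a solution is the sum, over advertisers $a$, of the $n_a$ largest weights given to $a$. Let OPT be the largest value of any offline solution. A solution *respects capacities* if it gives each $a$ at most $n_a$ slots in total.

**Value-Sharing.** For a set $B$ of advertisers, let $C|_B$ be the allocation obtained from $C$ by removing everyone outside $B$. The family $\mathcal C_p$ is *downward closed* if $C|_B\in\mathcal C_p$ for all $C\in\mathcal C_p$ and all $B$. In that case we call $v_p$ *group cross-monotonic* if, for all such $C$ and $B$,
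$$
\sum_{a\in B}v_p(C|_B,a)\ \ge\ \sum_{a\in B}v_p(C,a). \tag{5}
$$
KMY require (5) only when $B$ omits a single advertiser; we call this *weak* cross-monotonicity. The standard notion [Moulin and Shenker 2001] requires that no individual loses value when another is removed. It implies (5), by removing the advertisers outside $B$ one at a time.

### 3.2. Main Theorem

THEOREM 3.1. *Let $\rho^*=\min_a\rho_a$.*

*(i) On every instance, PD-Exp earns at least $\rho^*$ times the value of any offline solution that respects capacities.*

*(ii) If every $\mathcal C_p$ is downward closed and every $v_p$ is group cross-monotonic, PD-Exp earns at least $\rho^*\cdot\mathrm{OPT}$.*

*(iii) On every instance, PD-Exp$^+$ earns at least $\rho^*\cdot\mathrm{OPT}$.*

*Moreover, $\rho^*\ge1-\frac1e-o(1)$ as $\min_a r_a\to\infty$, and $\rho^*=\frac12$ when all capacities and capacity ratios equal one.*

### 3.3. Potential Analysis

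PROOF OF THEOREM 3.1. The claims about $\rho^*$ were shown in Section 2. Let $\beta_{p,a}$ be the discount of $a$ when page $p$ arrives, and put
$$
s_p(C,a)=v_p(C,a)-|C_a|\beta_{p,a}.
$$
Let $z_p$ be the maximum attained in step 1 of the algorithm on page $p$. Write $V_a,\beta_a,\Phi_a$ for the quantities (3) at the end of the run. For either algorithm, Lemma 2.2 shows that page $p$ raises the total potential by at least $z_p$. Hence $\sum_pz_p\le\sum_a\Phi_a$.

Suppose the offline solution serves $C^p$ on page $p$, and that $a$ counts a fraction $x_{p,a}\in[0,1]$ of her slots there. (Take $x_{p,a}=1$ if she has none.) We claim that
$$
\sum_a x_{p,a}\,s_p(C^p,a)\le z_p. \tag{6}
$$
In case (i) this holds because every $x_{p,a}$ is $1$. In case (iii) it holds because $xs\le s^+$ for $x\in[0,1]$. In case (ii), take $B=\{a:s_p(C^p,a)>0\}$ and apply (5):
$$
\sum_a x_{p,a}\,s_p(C^p,a)\le\sum_{a\in B}s_p(C^p,a)\le\sum_a s_p(C^p|_B,a)\le z_p.
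$$

Advertiser $a$ counts at most $n_a$ slots in total, and $\beta_{p,a}\le\beta_a$. By (6) and (4), the offline value is therefore
$$
\begin{aligned}
\sum_{p,a}x_{p,a}\,v_p(C^p,a)
&=\sum_{p,a}x_{p,a}\,s_p(C^p,a)+\sum_{p,a}x_{p,a}|C^p_a|\,\beta_{p,a}\\
&\le\sum_pz_p+\sum_an_a\beta_a
\ \le\ \sum_a(\Phi_a+n_a\beta_a)
\ =\ \sum_a\frac{V_a}{\rho_a}
\ \le\ \frac1{\rho^*}\sum_aV_a.\qquad\square
\end{aligned}
$$

*Remark 3.2 (Independent Values).* In KMY's model with matroid constraints, each slot has its own weight for each advertiser. Neither Lemma 2.2 nor the proof of (i) needs the weights within a page to be equal. Deleting the uncounted slots from an optimal solution in that model preserves feasibility and value, and the result respects capacities. So (i) also yields their Theorem 3.1.

*Remark 3.3 (Online Bidders).* In the reduction from submodular welfare maximization in Lemma 5.1 of KMY, an element $j$ of a set $S$ has share $f(S\cap\{1,\dots,j\})-f(S\cap\{1,\dots,j-1\})$. By submodularity of $f$, this share does not fall when other elements leave $S$. So (ii) applies to those instances.

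## REFERENCES

DEVANUR, N. R., HUANG, Z., KORULA, N., MIRROKNI, V. S., AND YAN, Q. 2016. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econ. Comput. 4,* 3, Article 14. Preliminary version in *ACM EC* 2013.

FELDMAN, J., KORULA, N., MIRROKNI, V. S., MUTHUKRISHNAN, S., AND PÁL, M. 2009. Online ad assignment with free disposal. In *WINE*. 374–385.

FENG, Y. AND NIAZADEH, R. 2022. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

KORULA, N., MIRROKNI, V., AND YAN, Q. n.d. Page-based ad allocation and submodular welfare maximization with online bidders. Manuscript.

MOULIN, H. AND SHENKER, S. 2001. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory 18,* 3, 511–533.

NIAZADEH, R. AND UDWANI, R. 2026. Modern primal-dual frameworks for prior-free online resource allocation. arXiv:2606.15501.

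PATTON, K. 2025. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266.

SPAEH, F., ENE, A., AND NGUYEN, H. L. 2023. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013.

## A. WEAK VERSUS GROUP CROSS-MONOTONICITY

This appendix is not used in the proof above. It shows that weak cross-monotonicity cannot replace the hypothesis of Theorem 3.1(ii). It concerns only PD-Exp as defined by KMY, and has no bearing on the later results cited in Section 1.3.

PROPOSITION A.1. *For every integer $n\ge1$ there is a downward-closed, weakly cross-monotonic instance with minimum capacity ratio $n$ on which PD-Exp earns at most $\frac4{n+4}\cdot\mathrm{OPT}$.*

PROOF. There are three advertisers $a,b,c$, with $n_a=n^2$ and $n_b=n_c=n$. Each page reserves one slot for each advertiser, so $d_a=d_b=d_c=1$ and allocations are subsets of $\{a,b,c\}$.

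On the first $n$ pages, the feasible allocations are the subsets of $\{b,c\}$, and each advertiser shown gets value $2$. On the next $n^2$ pages all subsets are feasible, with the following values:

- The full set gives value $1$ to $a$.
- Any other set that meets $\{b,c\}$ divides value $1$ equally among its members in $\{b,c\}$.
- All remaining shares are zero.

The first pages are clearly weakly cross-monotonic. On a later page, remove one advertiser from an allocation. If $b$ or $c$ remains, the remaining advertisers now hold a total of $1$, and they held at most $1$ before. Otherwise at most $a$ remains. Then the allocation was not the full set, so $a$ had nothing to lose.

When $d=1$, the coefficients of $\beta$ in (3) are positive and sum to one. Hence $\beta_b,\beta_c<2$ when each of the first $n$ pages arrives, and PD-Exp serves $\{b,c\}$ on all of them. After that $\beta_b=\beta_c=2$. On each later page, every set that meets $\{b,c\}$ has discounted value at most $-1$, and so loses to the empty set. Thus PD-Exp earns $4n$ in total. Serving $\{b,c\}$ on the first pages and the full set on the rest earns $4n+n^2$. $\square$

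The ratio $\frac12$ for unit capacities fails in the same way. Take $n=1$ and use $N$ later pages, each with its own unit-capacity copy of $a$. Then PD-Exp earns $4$, while $\mathrm{OPT}\ge4+N$.

The step that fails in Section 4.3 of KMY is dual feasibility. The dual variables of a page are set from the allocation served, and they need not satisfy the constraints of the other allocations.
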